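# Probing Lambdas: The Cost of Complete Quantifier-Free Reasoning about Higher-Order Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Refinement reflection places λ-terms in verification conditions and approximates them with uninterpreted functions. We determine what it costs to make this reasoning exact. We consider quantifier-free formulas in β-normal, η-long form, with equality only at base types, whose free variables range over programs of any finite type. We replace each λ-term by its values at a list of symbolic arguments, called *probes*. For $n$ λ-terms nested to a fixed depth $d\ge2$, we prove that $O(n\log^d n)$ probes suffice over any first-order data. We also construct formulas over linear integer arithmetic that need $\Omega(n\log^{d-1}n)$ probes. The upper bound comes from hashing function arguments, which turns the truth value of a formula into a low-degree polynomial. Over linear integer arithmetic, we conclude that validity is coNP-complete at each fixed depth. At unbounded depth it is coNEXPTIME-complete, so no polynomial-time translation into QF-UFLIA is both sound and complete.

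## 1 Introduction

A verifier for a functional language can hand λ-terms to an SMT solver in two ways. It can describe them with quantified axioms, and lose decidability. Or it can treat abstraction and application as uninterpreted symbols, and lose precision.

Refinement reflection [Vazou et al. 2018] takes the second route. Its verification conditions (VCs) lie in QF-UFLIA, the quantifier-free logic of uninterpreted functions and linear integer arithmetic. An appendix recovers some precision by adding instances of α- and β-equivalence, without claiming completeness. We ask how far this approach can be improved: how many instances would an exact encoding need?

We study quantifier-free formulas in β-normal, η-long form, with equality only at base types. Their function variables stand for unknown programs. We write $n$ for the number of λ-terms in a formula and $d$ for their nesting depth. We make three contributions.

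**1. Few Probes Suffice.** We encode a λ-term by its values at a common list of symbolic arguments, called *probes* (§3). We prove that if a formula has a counterexample, then it has one that uses at most
$$n\cdot\bigl(16d^2\lceil\log(2nd)\rceil\bigr)^d$$
probes (§4). The bound depends neither on the order of the types nor on the first-order operations.

**2. Nearly as Many Are Needed.** For $2\le d\le n/8$, we construct formulas over linear integer arithmetic that need at least
$$\frac{n}{8d}\Bigl(\log\frac{n}{8d}+d-1\Bigr)^{d-1}$$
probes (§5.2). At fixed depth, the two bounds differ by one logarithmic factor. For large $n$, they give $n(d+\log n)^{\Theta(d)}$ throughout this range of depths.

**3. Limits of Every Encoding.** Over linear integer arithmetic, we show that validity is coNP-complete at each fixed depth and coNEXPTIME-complete in general (§5.3). Hence there is an $\varepsilon>0$ such that no sound and complete translation into QF-UFLIA runs in time $O(2^{s^\varepsilon})$ on formulas of size $s$. This bound is unconditional.

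Thus, for these formulas, the obstacle to completeness is the nesting of λ-terms. Bounded nesting admits an exact encoding of polynomial size, and unbounded nesting admits no efficient one.

## 2 Overview

We begin with examples that show why the number of probes matters, and why nesting makes it hard to bound.

### 2.1 Lambdas in Refinements

**Uninterpreted Lambdas.** Vazou et al. translate $\lambda x.e$ to $\mathsf{lam}(x,e)$, where $\mathsf{lam}$ is uninterpreted and $x$ is an SMT constant. Their appendix draws these constants from a shared pool, so that all innermost binders of one sort get the same name. Sharing lets the solver prove
$$F(\lambda x.\,x+1)=F(\lambda x.\,1+x).$$
It also lets the solver prove
$$F(\lambda x.\,x>0)=F(\lambda x.\,\mathsf{True})\ \lor\ F(\lambda x.\,x>0)=F(\lambda x.\,\mathsf{False}),\tag{1}$$
by cases on whether the shared constant is positive. But (1) is false for

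```haskell
F g = if g 0 == g 1 then 0 else 1
```

So the shared-name translation is unsound as specified. We make no claim about its implementation.

**Probes.** The shared name acts as a single probe, while this counterexample needs two. With two probes $p,q$, we encode (1) as
$$\hat F(p>0,\,q>0)=\hat F(\mathsf{True},\mathsf{True})\ \lor\ \hat F(p>0,\,q>0)=\hat F(\mathsf{False},\mathsf{False}),$$
which the solver refutes. A probe encoding never rejects a valid formula, but it may accept an invalid one if it has too few probes.

### 2.2 Nested Lambdas

**The Flat Case.** Without nesting, $n-1$ probes suffice. Take a counterexample, scan its probes, and keep each one that separates two λ-terms not yet separated. Each kept probe refines a partition of $n$ objects. This is the argument of Bondy [1972].

**Challenge: Probes Create Lambdas.** Now try to satisfy
$$F(\lambda y.\,y\le0)\ \land\ \neg F(\lambda x.\,F(\lambda y.\,y\le x)).$$
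The two outer λ-terms must differ. We can make them differ at $1$ by declaring $F(\lambda y.\,y\le1)$ true. But then $\lambda y.\,y\le1$ must also differ from the second outer λ-term, which suggests the probe $2$, and so on. Pruning a large solution is no easier. Dropping a probe can merge inner functions, which changes the results of inner calls, which changes the outer functions that we were trying to separate.

**Solution: Hash the Arguments.** We make every unknown function read its arguments through a short linear hash. One key reproduces the given solution. The truth of the formula is a polynomial of low degree in the bits of the key, so some key with few nonzero bits also gives a solution. That key reads few probes.

## 3 Encoding Lambdas: Probes

### 3.1 Syntax and Semantics

**Data.** Fix a collection of base types $B$, including $\mathsf{Bool}$, each denoting a nonempty countable set. Fix also a collection of total first-order operations. These include the Boolean connectives and, at each base type, equality, a conditional and a constant for each value. By *linear arithmetic* we mean the instance with types $\mathsf{Int}$ and $\mathsf{Bool}$, addition, order, and multiplication by numerals. Logarithms are binary.

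**Formulas.** Types are $\tau::=B\mid\tau\to\tau$. Terms and arguments are the well-typed expressions
$$t::=\mathit{op}(t_1,\dots,t_k)\mid h\,a_1\cdots a_k\qquad\qquad a::=t\mid\lambda x_1\dots x_j.\,t,$$
where $h$ is a variable, $k\ge0$, $j\ge1$, and every $t$ has base type. A *formula* is a term of type $\mathsf{Bool}$.

A *lambda* is an occurrence of the last production. Its *depth* is one plus the number of lambdas that enclose it. The depth of a formula is the largest depth of its lambdas.

**Validity.** A *program* is a closed term of call-by-name PCF over the given data. A formula is *satisfiable* if some substitution of programs for its free variables makes it evaluate to $\mathsf{True}$. It is *valid* if its negation is not satisfiable. The two lemmas below show that allowing only total, recursion-free programs gives the same notions.

A reflected function in a VC is treated as a free variable. Any unfoldings of its definition at base type are ordinary hypotheses.

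### 3.2 The Encoding

**Probes.** A *probe* of type $\sigma=\tau_1\to\dots\to\tau_j\to B$, where $j\ge1$, is a tuple of fresh variables of types $\tau_1,\dots,\tau_j$. Let $X$ be a finite set of probes, and let $X_\sigma$ be those of type $\sigma$. A *symbol* is a free variable of the formula or a component of a probe. Components of probes may themselves be functions.

**Tables.** Each symbol $h$ gets a first-order uninterpreted function $\hat h$, its *table*. A base argument of $h$ becomes one argument of $\hat h$. An argument of function type $\sigma$, with result type $B$, becomes a *block* of arguments in $B^{X_\sigma}$. We define
$$\begin{aligned}
\lfloor \mathit{op}(t_1,\dots,t_k)\rfloor_X&=\mathit{op}(\lfloor t_1\rfloor_X,\dots,\lfloor t_k\rfloor_X),\\
\lfloor h\,a_1\cdots a_k\rfloor_X&=\hat h(\lfloor a_1\rfloor_X,\dots,\lfloor a_k\rfloor_X),\\
\lfloor\lambda\bar x.\,t\rfloor_X&=\bigl(\lfloor t[p/\bar x]\rfloor_X\bigr)_{p\in X_\sigma}\qquad\text{for }\lambda\bar x.\,t:\sigma.
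\end{aligned}$$
Thus $\lfloor\varphi\rfloor_X$ is first-order and quantifier-free. We say that $X$ *suffices* for $\varphi$ if some interpretation $M$ of the tables makes $\lfloor\varphi\rfloor_X$ true. Supersets of a sufficient set suffice, as tables can ignore arguments.

**From Tables to Programs.** An interpretation $M$ determines a set-theoretic functional $h^M$ for each symbol, by induction on its type:
$$h^M(u_1,\dots,u_k)=\hat h^M(\mathrm{obs}(u_1),\dots,\mathrm{obs}(u_k)).\tag{2}$$
Here $\mathrm{obs}(u)=u$ at base types, and $\mathrm{obs}(u)=(u(p^M))_{p\in X_\sigma}$ at a function type $\sigma$.

**Lemma 3.1 (Realization).** *When each symbol $h$ denotes $h^M$, each term $t$ over the symbols denotes $\lfloor t\rfloor_X^M$. If $X$ suffices for $\varphi$, then $\varphi$ is satisfied by recursion-free programs.*

**From Programs to Tables.** Conversely, a terminating computation makes finitely many observations. The standard density argument for continuous functionals gives the following.

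**Lemma 3.2 (Continuity).** *If $\varphi$ is satisfiable, then some finite $X$ suffices for it.*

This lemma gives no bound on $|X|$. We define $P(n,d)$ as the least number such that every satisfiable formula with at most $n$ lambdas and depth at most $d$ has a sufficient set of at most $P(n,d)$ probes. The next two sections bound $P(n,d)$. Full proofs are in Appendix A.

## 4 Complete Checking: Few Probes Suffice

Let $\varphi$ have at most $n$ lambdas and depth at most $d$, with $n,d\ge1$. Fix a sufficient set $X$ of size $m\ge1$ and a model $M$ of $\lfloor\varphi\rfloor_X$. We show how to shrink $X$ when $m$ is large.

### 4.1 Hashed Models

**Instances.** We define instances inductively.

- The formula $\varphi$ is a *term instance*.
- The outermost lambdas of a term instance are *lambda instances*.
- If $\lambda\bar x.\,t$ is a lambda instance of type $\sigma$ and $p\in X_\sigma$, then $t[p/\bar x]$ is a term instance.

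A lambda of depth $i$ has at most $m^{i-1}$ instances, so there are at most $nm^{d-1}$ lambda instances. The *row* of a lambda instance $a$ is the block $\lfloor a\rfloor_X^M$. Put
$$r=\lfloor2\log(nm^{d-1})\rfloor+1.\tag{3}$$

**Keys.** Let $Z$ be the finite set of pairs $(p,w_p)$, where $w$ is a row and $p$ is a probe of its type. A *key* is a map $c:Z\to\mathbb F_2^r$, which we extend by zero outside $Z$. It hashes an arbitrary block $w$ of type $\sigma$ to
$$H_c(w)=\sum_{p\in X_\sigma}c(p,w_p)\ \in\ \mathbb F_2^r.$$
A random key separates all rows with positive probability.

**Lemma 4.1 (Hashing).** *There are a key $c^*$ and, for each function type $\sigma$, a map $\mathrm{dec}_\sigma$ from $\mathbb F_2^r$ to blocks of type $\sigma$, such that $\mathrm{dec}_\sigma(H_{c^*}(w))=w$ for every row $w$ of type $\sigma$.*

**A Model for Each Key.** We now fix the decoders and let the key vary. The interpretation $M_c$ first replaces each block $w$ passed to a table by $\mathrm{dec}_\sigma(H_c(w))$, and then consults the table in $M$. Base arguments are passed unchanged.

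### 4.2 Truth Has Low Degree

**Weights.** For a term $t$, let $W(t)$ be the sum of $r^i$ over its lambdas, where $i$ is the depth of the lambda within $t$. Thus $W(\varphi)\le nr^d$.

Each hash bit is a *sum* over the probes, and sums do not raise degree. As a result, the number of probes affects the degree only through $r$.

**Lemma 4.2 (Degree).** *For each term instance $t$ and value $v$, the indicator $[\lfloor t\rfloor_X^{M_c}=v]$ is a polynomial over $\mathbb F_2$, of degree at most $W(t)$, in the bits of $c$.*

**Sparse Keys.** The polynomial for "$\varphi$ is true" takes the value $1$ at $c^*$. Setting only the variables of one of its minimal monomials to $1$ gives another solution, whose hash ignores most probes.

**Lemma 4.3 (Shrinking).** *Some $Y\subseteq X$ with $|Y|\le nr^d$ suffices for $\varphi$.*

### 4.3 An Exact Encoding

For a smallest sufficient set, Lemma 4.3 gives $m\le nr^d$. Since $r$ is logarithmic in $m$, this bounds $m$.

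**Theorem 4.4 (Few Probes).** *For any data as in §3.1 and all $n,d\ge1$,*
$$P(n,d)\le K(n,d):=n\cdot\bigl(16d^2\lceil\log(2nd)\rceil\bigr)^d.$$

**Theorem 4.5 (Soundness and Completeness).** *Let $\varphi$ be a formula of §3.1 with at most $n$ lambdas and depth at most $d$. Let $X$ contain $K(n,d)$ probes for each type of a lambda in $\varphi$. Then $\varphi$ is valid if and only if $\lfloor\varphi\rfloor_X$ is valid.*

The encoding copies each node of $\varphi$ at most $K(n,d)^d$ times. So it is computable in polynomial time for fixed $d$, and in exponential time in general.

## 5 Lower Bounds: Quantifiers from Lambdas

We now work over linear arithmetic. Both lower bounds rest on one observation: quantifier-free facts can force an unknown function to act as a universal quantifier.

### 5.1 Honest Functions

For a variable $F:(\mathsf{Int}\to\mathsf{Bool})\to\mathsf{Bool}$ and a numeral $k$, abbreviate
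$$\forall^F_kx.\,\psi\quad:=\quad F(\lambda x.\ 0\le x<k\land\psi).$$
A functional is *$k$-honest* if it is false on the indicator function of every proper subset of $\{0,\dots,k-1\}$.

**Lemma 5.1 (Honesty).** *If $F$ denotes a $k$-honest functional and $\forall^F_kx.\,\psi$ is true, then $\psi$ is true for $x=0,\dots,k-1$.*

For example, a variable $E$ is made 2-honest by
$$\mathit{Two}\ :=\ \neg E(\lambda x.\,\mathsf{False})\land\neg E(\lambda x.\,x=0)\land\neg E(\lambda x.\,x=1).$$
We pay for honesty once, and can then use the quantifier any number of times.

### 5.2 Many Probes Are Needed

Fix $j\ge1$ and $d\ge2$, and let $k=j+d-1$.

**A Wider Quantifier.** We use $E$ to make a second variable $F$ $k$-honest. A subset is described by $k$ bits. We enumerate $j$ of them explicitly and quantify over the other $d-1$:
$$\mathit{Wide}:=\bigwedge_{b_1,\dots,b_j\in\{0,1\}}\forall^E_2b_{j+1}\cdots\forall^E_2b_k.\ \Bigl(\sum_{i=1}^kb_i=k\ \lor\ \neg F\bigl(\lambda x.\bigvee_{i=1}^k(x=i-1\land b_i=1)\bigr)\Bigr).$$

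**Many Points.** We use $F$ to make a third variable $G$ distinguish many singletons from the empty set:
$$\mathit{Many}:=\neg G(\lambda y.\,\mathsf{False})\land\bigwedge_{i=0}^{2^j-1}\forall^F_kx_1\cdots\forall^F_kx_{d-1}.\ G\Bigl(\lambda y.\ y=ik^{d-1}+\sum_{l=1}^{d-1}k^{l-1}x_l\Bigr).$$
Each singleton needs its own probe.

**Theorem 5.2 (Many Probes).** *The formula $\mathit{Two}\land\mathit{Wide}\land\mathit{Many}$ is satisfiable, has depth $d$, and has $2^{j+1}d+4$ lambdas. Every sufficient set for it has at least $2^j(j+d-1)^{d-1}$ probes.*

With fewer probes, the encoding would wrongly accept the negation of this formula.

**Corollary 5.3 (Probe Bounds).** *Over linear arithmetic, for $2\le d\le n/8$,*
$$P(n,d)\ge\frac n{8d}\Bigl(\log\frac n{8d}+d-1\Bigr)^{d-1}.$$
*For fixed $d\ge2$, $P(n,d)$ is therefore $\Omega(n\log^{d-1}n)$ and $O(n\log^dn)$. For sufficiently large $n$, uniformly over $2\le d\le n/8$, we have $P(n,d)=n(d+\log n)^{\Theta(d)}$.*

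### 5.3 Limits of Every Encoding

Corollary 5.3 concerns probe encodings. To bound all encodings, we place first-order function variables under honest quantifiers, where they serve as Skolem functions.

**Theorem 5.4 (Complexity).** *Over linear arithmetic, validity of the formulas of §3.1 is coNEXPTIME-complete. For each fixed bound on the depth, it is coNP-complete.*

Call a translation of these formulas into QF-UFLIA *exact* if its output is valid precisely when its input is.

**Corollary 5.5 (No Efficient Exact Encoding).** *There is an $\varepsilon>0$ such that no exact translation runs in time $O(2^{s^\varepsilon})$ on formulas of size $s$.*

In particular, no polynomial-time choice of α-, β- or extensionality instances makes the uninterpreted encoding both sound and complete.

**Equations Between Functions.** A goal $f=g$ can be handled by applying both sides to fresh variables. Such equations cannot be allowed as hypotheses, for a folklore reason. The equation $(\lambda i.\,\psi)=(\lambda i.\,\mathsf{True})$ quantifies over all integers. It can say that three functions list the successive configurations of a two-counter machine, which makes validity undecidable at depth one.

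## 6 Related Work

**Refinement Types.** Our question comes from the treatment of λ-terms by Vazou et al. [2018]. PLEX [Ferrarini et al. 2026] adds β-reduction and η-expansion to their proof search, with soundness and termination guarantees. Vazou and Greenberg [2022] show that an extensionality axiom is inconsistent in Liquid Haskell, and develop a safe alternative. Example (1) uses no such axiom. Murali et al. [2023] prove that unfolding first-order definitions is complete for a first-order semantics. We study the complementary problem of reasoning exactly about functions whose definitions are not unfolded.

**Higher-Order Counterexamples.** Nguyễn and Van Horn [2015] and Voirol et al. [2015] give searches that are complete for counterexamples to higher-order programs. Their languages include recursion, so these searches cannot always terminate. The idea of representing an unknown function by the observations it makes, which underlies §3, appears in the former work. For the formulas of §3.1, Theorem 4.4 bounds the number of observations that such a search must consider.

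**Decidable Fragments.** The closest logical setting is that of Brown and Smolka [2010], who allow λ-terms and higher-order variables but restrict equality to base types. They decide three fragments: λ-free formulas, pure disequations, and the Bernays–Schönfinkel–Ramsey class. None covers arbitrary combinations of λ-terms with Boolean tests or arithmetic. Their models contain all set-theoretic functionals, whereas our variables range over programs. Anapolitanos and Väänänen [1981] study decidability for uninterpreted generalized quantifiers, a related special case. Decision procedures for arrays [Stump et al. 2001; Bradley et al. 2006] also reduce functions to finitely many indices, as in our flat case. We know of no earlier quantitative bounds for nested λ-terms passed to unknown functions.

**The Polynomial Method.** Our hash is tabulation hashing [Carter and Wegman 1979]. Replacing a wide test by a few random parities, in order to lower degree, is due to Razborov [1987] and Smolensky [1987]. Deriving sparse solutions from low degree is familiar from work on nilpotent groups [Barrington et al. 1990; Goldmann and Russell 2002]. Our step is to make the *hash key* the variable of the polynomial, so that a sparse solution is a smaller model.

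## 7 Conclusions and Future Work

For normal, quantifier-free formulas with equality at base types, exact reasoning about unknown programs needs only $n\,\mathrm{polylog}\,n$ probes at any fixed depth. Over linear arithmetic, the exponent of the logarithm must grow with the depth, and no efficient exact encoding handles all depths.

We leave one logarithmic factor open. At depth one, the smaller exponent is the right one (§2.2). Our size bounds apply after normalization, which can itself be non-elementary [Statman 1979]. We make no claim about discontinuous functionals. Finally, we have not implemented the encoding, and its constants are large. A practical checker would add probes lazily and use Theorem 4.4 as its stopping rule.

## A Proofs

### A.1 Proofs for §3

**Proof of Lemma 3.1.** We show by simultaneous induction on size that a term $t$ denotes $\lfloor t\rfloor_X^M$, and that the denotation $u$ of a lambda $a$ satisfies $\mathrm{obs}(u)=\lfloor a\rfloor_X^M$. Operations are immediate, and applications follow from (2). For $a=\lambda\bar x.\,t$, the entry $u(p^M)$ is the denotation of the smaller term $t[p/\bar x]$.

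Suppose $M$ satisfies $\lfloor\varphi\rfloor_X$. Evaluating this formula consults finitely many table entries, so we may make every table constant outside a finite set. Each table is then definable with equality tests and conditionals. By induction on types, (2) defines each $h^M$ by a recursion-free program. A closed recursion-free term of base type evaluates to its set-theoretic value, so these programs satisfy $\varphi$. ∎

**Proof of Lemma 3.2.** We follow the Kleene–Kreisel density argument; see Berger [1993].

Define *tabular* elements of the set-theoretic type hierarchy by induction on types. Base values are tabular. A functional $f$ is tabular if $f(u_1,\dots,u_k)$ depends only on its base arguments and on the values of each function argument $u_i$ at a fixed finite set $X_i$ of tuples of tabular elements.

Take the Scott model of PCF over flat base domains [Plotkin 1977]. Relate its elements to set-theoretic ones as follows. At base types, $e\prec v$ means $e\in\{\bot,v\}$. At function types, $e\prec f$ means that $e'\prec u$ implies $e\,e'\prec f\,u$. This logical relation is downward closed in $e$. By monotonicity, it relates the two meanings of each operation.

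*Claim: every compact $e$ has a tabular $f$ with $e\prec f$.*

We use induction on the type, the base case being immediate. At a function type, $e$ is a finite join of step functions $\bar e^{\,l}\mapsto v_l$, with $\bar e^{\,l}$ a compact tuple and $v_l\ne\bot$. If $v_l\ne v_{l'}$, then for some $i$ the elements $e^l_i$ and $e^{l'}_i$ have no upper bound. At a base type, they are distinct values. At a function type, they return distinct values, neither of them $\bot$, on some compact tuple $\bar w$. In that case, the induction hypothesis gives a tabular tuple $p$ with $\bar w\prec p$, which we put in $X_i$.

Now, whenever $\bar e^{\,l}\prec\bar u$, $\bar e^{\,l'}\prec\bar u'$ and $v_l\ne v_{l'}$, the tuples $\bar u$ and $\bar u'$ differ in a base argument or at a member of some $X_i$. So there is a tabular $f$ with $f(\bar u)=v_l$ whenever $\bar e^{\,l}\prec\bar u$. Suppose $\bar e'\prec\bar u$ and $e\,\bar e'=v\ne\bot$. Then $\bar e^{\,l}\sqsubseteq\bar e'$ for some $l$ with $v_l=v$, and downward closure gives $f(\bar u)=v$. This proves the claim.

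If programs make $\varphi$ evaluate to $\mathsf{True}$, its Scott denotation is $\mathsf{True}$. By continuity, this remains so for some compact approximations of the programs. By the claim and the fundamental lemma of logical relations, tabular elements make $\varphi$ true.

Introduce a probe for each tuple used by these elements, and hereditarily by the components of those tuples. There are finitely many, since the types decrease. Each of the elements factors through $\mathrm{obs}$, and so has the form (2) for a suitable table. Lemma 3.1 shows that these tables satisfy $\lfloor\varphi\rfloor_X$. ∎

### A.2 Proofs for §4

**Proof of Lemma 4.1.** Choose a key uniformly at random. Let $w\ne w'$ be rows of one type, with $w_p\ne w'_p$. The vector $c(p,w_p)$ occurs exactly once in $H_c(w)+H_c(w')$, and is independent of the other summands. So the two rows collide with probability $2^{-r}$. By (3), there are fewer than $2^r$ pairs of rows. Hence some $H_{c^*}$ is injective on the rows of each type. Let $\mathrm{dec}_\sigma$ invert it on those rows and be arbitrary elsewhere. ∎

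**Proof of Lemma 4.2.** We use induction on the size of $t$. Let its outermost lambdas be $a_i=\lambda\bar x_i.\,t_i$, of types $\sigma_i$, for $1\le i\le q$. Put $z_i(c)=H_c(\lfloor a_i\rfloor_X^{M_c})$. Since $c$ vanishes outside $Z$,
$$z_i(c)=\sum_{(p,u)\in Z,\ p\in X_{\sigma_i}}c(p,u)\cdot\bigl[\lfloor t_i[p/\bar x_i]\rfloor_X^{M_c}=u\bigr].$$
Substituting a probe preserves size and weight. By the induction hypothesis, each of the $r$ bits of $z_i(c)$ has degree at most $1+W(t_i)$.

The value $\lfloor t\rfloor_X^{M_c}$ is obtained from $z_1(c),\dots,z_q(c)$ using the decoders, the operations, and the tables of $M$. None of these depends on $c$. So $[\lfloor t\rfloor_X^{M_c}=v]$ is a fixed Boolean function of those $qr$ bits, and is constant if $q=0$. Write this function as a multilinear polynomial in those bits and substitute. The resulting degree is at most
$$\sum_{i=1}^q r\,(1+W(t_i))=W(t).\qquad∎$$

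**Proof of Lemma 4.3.** By induction on size, every instance has the same value in $M_{c^*}$ as in $M$. Indeed, each block passed to a table is then a row, which hashing and decoding leave unchanged.

Let $Q(c)$ be the multilinear polynomial for $[\lfloor\varphi\rfloor_X^{M_c}=\mathsf{True}]$. Then $Q(c^*)=1$, so $Q\ne0$. By Lemma 4.2, $\deg Q\le nr^d$.

Choose a monomial of $Q$ whose set of variables is minimal under inclusion. Let $c^\circ$ set exactly those variables to $1$. All other monomials vanish at $c^\circ$, so $Q(c^\circ)=1$. Let
$$Y=\{p\in X: c^\circ(p,u)\ne0\text{ for some }u\}.$$
Then $|Y|\le nr^d$.

The hash $H_{c^\circ}$ reads only coordinates in $Y$, and hence so do the tables of $M_{c^\circ}$. They therefore define an interpretation $M'$ of the tables for $Y$. Consider the instances built with probes from $Y$. By induction on size, each such term instance has the same value in $M'$ as in $M_{c^\circ}$, and each such lambda instance has the same block restricted to $Y$. In particular, $M'$ satisfies $\lfloor\varphi\rfloor_Y$. ∎

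**Proof of Theorem 4.4.** By Lemma 3.2, a satisfiable formula has a sufficient set. Let $m$ be the least size of one. We may assume $m\ge1$. Lemma 4.3 gives $m\le nr^d$. With $L=\log(2nd)\ge1$, equation (3) yields
$$r\le1+2\log n+2(d-1)(\log n+d\log r)\le2d^2L+2d^2\log r.$$
So $g(r)\le2d^2L$, where $g(x)=x-2d^2\log x$. The function $g$ is increasing for $x\ge3d^2$. For $r_0=16d^2L$, we have
$$\log r_0\le4+2(L-1)+L\le5L,$$
so $g(r_0)\ge6d^2L$. Hence $r<r_0$, and $m\le nr_0^d\le K(n,d)$. ∎

**Proof of Theorem 4.5.** If $\lfloor\neg\varphi\rfloor_X$ is satisfiable, then so is $\neg\varphi$, by Lemma 3.1. Conversely, if $\neg\varphi$ is satisfiable, Theorem 4.4 gives a sufficient set of at most $K(n,d)$ probes. Discard those whose type is not the type of a lambda in $\varphi$, as they do not occur in the encoding. Up to renaming, the rest form a subset of $X$. So $X$ suffices for $\neg\varphi$. ∎

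### A.3 Proofs for §5

**Proof of Lemma 5.1.** The argument of $F$ is the indicator function of $\{x:0\le x<k,\ \psi\}$. By honesty, this is not a proper subset of $\{0,\dots,k-1\}$. ∎

**Proof of Theorem 5.2.** The three conjuncts have $3$, $2^jd$ and $2^jd+1$ lambdas, and the depth is $d$. Let $T=2^jk^{d-1}$. The formula is satisfied by the programs
$$E\,g=g\,0\land g\,1,\qquad F\,g=\bigwedge_{x=0}^{k-1}g\,x,\qquad G\,g=\bigvee_{y=0}^{T-1}g\,y.$$

Now let $X$ suffice, with model $M$. By Lemma 3.1, the functionals $E^M,F^M,G^M$ make the formula true. By $\mathit{Two}$, $E^M$ is 2-honest.

Apply Lemma 5.1 $d-1$ times to each conjunct of $\mathit{Wide}$. Its innermost disjunction then holds for all $\bar b\in\{0,1\}^k$. So $F^M$ is $k$-honest.

Apply Lemma 5.1 in the same way to $\mathit{Many}$. Every integer $e$ with $0\le e<T$ has the form $ik^{d-1}+\sum_lk^{l-1}x_l$ with $0\le i<2^j$ and $0\le x_l<k$. Hence $G^M(\lambda y.\,y=e)$ is true for each such $e$, while $G^M(\lambda y.\,\mathsf{False})$ is false. These two arguments differ only at $e$. By (2), some probe of type $\mathsf{Int}\to\mathsf{Bool}$ has value $e$ in $M$. Thus $|X|\ge T$. ∎

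**Proof of Corollary 5.3.** Take the largest $j$ with $2^{j+1}d+4\le n$. Since $n\ge8d$, we have $j\ge1$. By maximality, $n<2^{j+2}d+4\le2^{j+3}d$, so $2^j>n/(8d)$. Theorem 5.2 gives the displayed bound. The statement for fixed $d$ follows with Theorem 4.4.

Let $u=d+\log n$. For $n\ge64$, we have $\log(n/(8d))+d-1\ge u/4$. Also $8d\le16^{d-1}$ and $\lceil\log(2nd)\rceil\le2u$. Therefore
$$n\,(u/64)^{d-1}\le P(n,d)\le n\,(32u^3)^d,$$
which gives the uniform statement. ∎

**Proof of Theorem 5.4.** We argue about satisfiability. For QF-UFLIA this problem is in NP. Theorem 4.5 therefore places our problem in NP at fixed depth, and in NEXPTIME in general. Propositional formulas give NP-hardness.

For NEXPTIME-hardness, we reduce from dependency quantified Boolean formulas. An instance consists of a propositional formula $\psi(x_1,\dots,x_q,y_1,\dots,y_l)$ and, for each $y_i$, a sublist $D_i$ of the $x$'s. It asks whether there are Boolean functions $f_i$ such that $\psi$ holds for all $\bar x$ when $y_i=f_i(D_i)$. This problem is NEXPTIME-complete [Peterson et al. 2001].

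Treat each $x_i$ as an integer variable, and each $f_i$ as a free variable with integer arguments and Boolean result. Obtain $\psi'$ from $\psi$ by replacing each atom $x_i$ by $x_i=1$ and each atom $y_i$ by $f_i\,D_i$. Form
$$\mathit{Two}\ \land\ \forall^E_2x_1\cdots\forall^E_2x_q.\ \psi'.$$
If the instance has a solution, then its tables, together with $E\,g=g\,0\land g\,1$, satisfy this formula. Conversely, if the formula is satisfiable, Lemmas 3.2 and 3.1 give set-theoretic functionals that make it true. By Lemma 5.1, $\psi'$ holds on all of $\{0,1\}^q$. The restrictions of the $f_i$ then solve the instance. ∎

**Proof of Corollary 5.5.** By the nondeterministic time hierarchy theorem [Seiferas et al. 1978], some language $A\in\mathrm{NEXPTIME}$ is not in $\mathrm{NTIME}(2^\ell)$, where $\ell$ is the input length. By Theorem 5.4, $A$ reduces in polynomial time to satisfiability of formulas of size $O(\ell^a)$, for some $a\ge1$. Put $\varepsilon=1/(2a)$.

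Suppose an exact translation ran in time $O(2^{s^\varepsilon})$. Negating its input and output, we would reduce $A$ in time $2^{O(\sqrt\ell)}$ to QF-UFLIA satisfiability. As that problem is in NP, we would have $A\in\mathrm{NTIME}(2^{O(\sqrt\ell)})\subseteq\mathrm{NTIME}(2^\ell)$, a contradiction. ∎
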